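\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\bPi}{\boldsymbol{\Pi}}

\title{A Short Proof that PANDA Converges Linearly over Time-Varying Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Maros and Jald\'en that
PANDA, a dual method for distributed optimization over time-varying graphs,
converges R-linearly. The proof sums one descent inequality against one bound
on the tracking error, and does not use the small gain theorem. Under the
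original assumptions it gives a larger range of step-sizes, a faster rate and
an explicit constant.
\end{abstract}

\section{Introduction}

Agents in a sensor or vehicle network often have to agree on a decision while
the links between them appear and disappear. A standard model for this task is
\begin{equation}
\label{eq:problem}
\min_{\bar{\x}\in\mathbb{R}^p}\ \sum_{i=1}^n f_i(\bar{\x}),
\end{equation}
where agent $i$ holds $f_i$ and talks only to its current neighbors.

For smooth and strongly convex objectives, the primal method DIGing
\cite{diging} solves \eqref{eq:problem} at a linear rate even if the individual
graphs are disconnected. Maros and Jald\'en \cite{panda} obtained the same kind
of guarantee, with half the communication per iteration, for primarily averaged
network dual ascent (PANDA). Their proof is sketched in \cite{panda}, developed
in \cite{journal} and adapted to a linearized method in \cite{eco}. Following
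\cite{diging}, it links five residual sequences by five estimates, applies the
small gain theorem, and then solves a system of inequalities for the step-size
and the rate. We know of no other proof, and the resulting bound is the one
quoted for PANDA in \cite{adom,survey}. The accelerated dual method ADOM
\cite{adom} is faster, but its analysis requires every graph to be connected.
For primal gradient tracking, Alghunaim \cite{onestep} recently gave a Lyapunov
analysis that allows disconnected graphs, by building a time-varying norm from
all future mixing matrices.

In this paper we prove the theorem of \cite{panda} from two inequalities in the
Euclidean norm. The only outside result we use is the textbook duality between
smoothness and strong convexity. The ingredients of the argument are known. The
view of PANDA as an inexact gradient method and the unrolling of its error over
a window are from \cite{panda}, which builds on \cite{diging}. The descent
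inequality is Lemma~2 of Li et al.\ \cite{page}, and its negative term is used
to cancel an estimation error there and in \cite{ef21}. We combine it with
Polyak's gradient inequality \cite{polyak}. Geometrically weighted sums have
been used to absorb delayed errors in \cite{aytekin,stich} and tracking errors
in \cite{sonata}. Our contribution is to show that these tools, which we derive
where they are needed, replace the whole cycle of estimates for PANDA and
improve its conclusion.

Section~\ref{sec:algorithm} recalls the method and explains the idea of the
proof. Section~\ref{sec:rate} states the result and deduces the theorem of
\cite{panda}, in which one misprinted constant has to be corrected.
Section~\ref{sec:proof} contains the complete proof. The examples in
Section~\ref{sec:examples} show, among other things, that the correction is
necessary. Section~\ref{sec:conclusions} concludes.

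\section{Algorithm and Proof Intuition}
\label{sec:algorithm}

Stack the agents' variables into $\x\in\mathbb{R}^{np}$ and let
$f(\x)\triangleq\sum_i f_i(\x_i)$, with conjugate
$f^*(\y)\triangleq\sup_{\x}\{\y^T\x-f(\x)\}$. An $n\times n$ matrix acts on
$\mathbb{R}^{np}$ through its Kronecker product with $\mathbf{I}_p$, which we
leave implicit. Let $\bPi\triangleq\frac1n\mathbf{1}_n\mathbf{1}_n^T$ and
$\Y\triangleq\{\y:\bPi\y=\mathbf{0}\}$, and write
$\vv^\perp\triangleq\vv-\bPi\vv$ for the orthogonal projection of $\vv$ on $\Y$.
Problem \eqref{eq:problem} and its dual read
\begin{equation}
\label{eq:pair}
\min_{\x^\perp=\mathbf{0}} f(\x)
\qquad\text{and}\qquad
\min_{\y\in\Y} f^*(\y).
\end{equation}
Given a step-size $c>0$ and mixing matrices $\W(k)$, PANDA starts from
$\x(0)=\z(0)=\mathbf{0}$ and any $\y(0)\in\Y$, and iterates
\begin{subequations}
\label{eq:panda}
\begin{align}
\x(k+1)&:=\arg\min_{\x}\ f(\x)-\y(k)^T\x, \label{eq:x}\\
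\z(k+1)&:=\W(k)\z(k)+\x(k+1)-\x(k), \label{eq:z}\\
\y(k+1)&:=\y(k)-c\big(\x(k+1)-\z(k+1)\big). \label{eq:y}
\end{align}
\end{subequations}

If $\z(k)$ were the exact average $\bPi\x(k)$, this would be gradient descent
on the dual problem. The gradient error is $\z^\perp(k)$. By \eqref{eq:z}, new
error is created only when $\x$ moves, and after the first iteration $\x$ moves
only when $\y$ does. A move of $\y$ of length $\ell$ contributes a decrease of
order $\ell^2/c$ to the dual objective. The errors it causes, summed over all
later times, contribute an increase of order $c\ell^2$. For small $c$ each move
therefore pays for its own errors. In particular, we never have to bound the
length of a move by the distance to the solution, which takes three of the five
estimates in \cite{panda}.

\section{Convergence Rate}
\label{sec:rate}

We work under the assumptions of \cite{panda}. Throughout, $\|\cdot\|$ is the
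Euclidean norm or the matrix norm it induces.

\begin{assumption}[Mixing matrices]
\label{as:mixing}
Each $\W(k)$ is doubly stochastic, and its off-diagonal entries vanish outside
the edges present at time $k$. For some integer $B\ge1$,
\[
\delta\triangleq\sup_{k\ge B-1}\|\W(k)\cdots\W(k-B+1)-\bPi\|<1.
\]
\end{assumption}

As usual, a doubly stochastic matrix has nonnegative entries and unit row and
column sums. Nonnegativity serves only to give $\|\W(k)\|\le1$. The proof in
\cite{panda} relies on this bound as well, and unit sums alone would not
suffice (see (E3) in Section~\ref{sec:examples}).

\begin{assumption}[Objective function]
\label{as:f}
The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where
$0<\mu\le L$.
\end{assumption}

\begin{theorem}[Linear convergence of PANDA]
\label{thm:main}
Under Assumptions~\ref{as:mixing} and~\ref{as:f}, let $\x^\star$ and $\y^\star$
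be the unique solutions of the problems in \eqref{eq:pair}. Set
$\kappa\triangleq\mu/L$ and $\tau\triangleq B/(1-\delta)$. If
\begin{equation}
\label{eq:stepsize}
0<c\le\frac{\mu}{2\tau},
\end{equation}
then for every $k\ge0$
\begin{equation}
\label{eq:main}
\|\y(k)-\y^\star\|^2\le\frac{1+\tau}{\kappa}
\Big(1-\frac cL\Big)^{k}\|\y(0)-\y^\star\|^2
\end{equation}
and $\|\x(k+1)-\x^\star\|\le\frac1\mu\|\y(k)-\y^\star\|$.
\end{theorem}

The result of \cite{panda} is expressed through the two rates
\[
\lambda_1\triangleq\Big(1-\frac{c}{2L}\Big)^{\frac1{2B}},\qquad
\lambda_2\triangleq\bigg(\delta+\sqrt{\frac{4cB^2}{\mu\sqrt\kappa}}\bigg)^{\frac1B}
\]
and the step-size at which they coincide,
\begin{equation}
\label{eq:alpha}
\alpha\triangleq2\sqrt\kappa\,\mu
\bigg(\frac{\sqrt{(1-\delta^2)\kappa^{3/2}+8B^2}-\sqrt8\,\delta B}
{\kappa^{3/2}+8B^2}\bigg)^{2}.
\end{equation}

\begin{corollary}[Theorem 1 of Maros and Jald\'en]
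\label{cor:panda}
Under the same assumptions, let
$0<c\le\frac{\mu\sqrt\kappa}{4B^2}(1-\delta^2)$. Then $\x(k)\to\x^\star$ and
$\y(k)\to\y^\star$ R-linearly. The errors are $\mathcal{O}(\lambda_1^k)$ if
$c\le\alpha$ and $\mathcal{O}(\lambda_2^k)$ if $c>\alpha$.
\end{corollary}

\begin{IEEEproof}
The upper limit on $c$ equals
$\frac{\mu}{2\tau}\cdot\frac{\sqrt\kappa(1+\delta)}{2B}\le\frac{\mu}{2\tau}$,
and $\sqrt{1-c/L}\le\lambda_1$. Hence Theorem~\ref{thm:main} gives the rate
$\lambda_1<1$ on the entire interval. Writing $c=2\sqrt\kappa\,\mu s^2$ with
$s>0$, we have
\[
\lambda_2^{2B}-\lambda_1^{2B}
=(\kappa^{3/2}+8B^2)s^2+2\sqrt8\,\delta Bs-(1-\delta^2).
\]
The positive root of this quadratic is the fraction in \eqref{eq:alpha}, so
$\lambda_2>\lambda_1$ for $c>\alpha$.
\end{IEEEproof}

Note that \cite{panda} prints $\kappa^{2/3}$ and $8\delta B$ in the numerator of
\eqref{eq:alpha}. We regard these as misprints, since with them the claim for
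$c>\alpha$ is false (see (E1) in Section~\ref{sec:examples}). The claim for
$c\le\alpha$ holds with either constant, as the proof shows.

With $c=\mu/(2\tau)$, Theorem~\ref{thm:main} guarantees each further digit of
accuracy within $\mathcal{O}\big(B\kappa^{-1}(1-\delta)^{-1}\big)$ iterations.
For the best step-size in Corollary~\ref{cor:panda}, the corresponding number is
of order $B^3\kappa^{-3/2}(1-\delta)^{-2}$.

\section{Proof}
\label{sec:proof}

In this section we prove Theorem~\ref{thm:main}. Under Assumption~\ref{as:f},
the conjugate $f^*$ is $\frac1L$-strongly convex and
$\nabla f^*=(\nabla f)^{-1}$ is $\frac1\mu$-Lipschitz
\cite[Theorems 4.20 and 5.26]{beck}. Thus $f^*$ has a unique minimizer
$\y^\star$ on $\Y$. The point $\x=\nabla f^*(\y^\star)$ satisfies the primal
optimality conditions $\x^\perp=\mathbf{0}$ and $\nabla f(\x)\in\Y$, so it is
$\x^\star$. Since \eqref{eq:x} says that $\x(k+1)=\nabla f^*(\y(k))$, the last
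claim of the theorem follows. It remains to prove \eqref{eq:main}.

Let $h$ be the restriction of $f^*-f^*(\y^\star)$ to $\Y$. It is
$\frac1L$-strongly convex, and its gradient $\nabla h=(\nabla f^*)^\perp$ is
$\frac1\mu$-Lipschitz. Minimizing both sides of
$h(\vv)\ge h(\y)+\nabla h(\y)^T(\vv-\y)+\frac1{2L}\|\vv-\y\|^2$ over
$\vv\in\Y$ gives
\begin{equation}
\label{eq:polyak}
h(\y)\le\tfrac L2\|\nabla h(\y)\|^2.
\end{equation}

Because $\bPi\W(k)=\W(k)\bPi=\bPi$, the update \eqref{eq:z} preserves the
equality $\bPi\z(k)=\bPi\x(k)$. Hence $\y(k)\in\Y$ and
$\x^\perp(k+1)=\nabla h(\y(k))$ for all $k\ge0$. With
$\uu(k)\triangleq\x^\perp(k+1)-\x^\perp(k)$, the iterates satisfy, for $k\ge1$,
\begin{align}
\y(k)&=\y(k-1)-c\big(\x^\perp(k)-\z^\perp(k)\big), \label{eq:yperp}\\
\z^\perp(k)&=\W(k-1)\z^\perp(k-1)+\uu(k-1). \label{eq:zperp}
\end{align}
Let $q\triangleq1-c/L\in[\frac12,1)$, fix $K\ge0$ and define
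\[
Z\triangleq\sum_{k=0}^Kq^{-k}\|\z^\perp(k)\|^2,\qquad
U\triangleq\sum_{k=0}^Kq^{-k}\|\uu(k)\|^2.
\]
We will show that
\begin{align}
h(\y(k))&\le q\,h(\y(k-1)) \notag\\
&\quad+\tfrac c2\big(\|\z^\perp(k)\|^2-2\tau^2\|\uu(k)\|^2\big),
\quad k\ge1, \tag{D}\label{eq:D}\\
Z&\le2\tau^2U. \tag{T}\label{eq:T}
\end{align}

\emph{Proof of the descent inequality \eqref{eq:D}.}
Let $\Delta\y\triangleq\y(k)-\y(k-1)$, so that
$\z^\perp(k)=\x^\perp(k)+\Delta\y/c$ by \eqref{eq:yperp}. Using the smoothness
of $h$ and then expanding $\|\z^\perp(k)\|^2$, we get
\begin{align*}
&h(\y(k))-h(\y(k-1))\le\x^\perp(k)^T\Delta\y+\tfrac1{2\mu}\|\Delta\y\|^2\\
&\quad=-\tfrac c2\|\x^\perp(k)\|^2+\tfrac c2\|\z^\perp(k)\|^2
-\big(\tfrac1{2c}-\tfrac1{2\mu}\big)\|\Delta\y\|^2.
\end{align*}
By \eqref{eq:polyak}, the first term is at most $-\frac cLh(\y(k-1))$. For the
last term, we have $\|\Delta\y\|\ge\mu\|\uu(k)\|$ because $\nabla h$ is
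$\frac1\mu$-Lipschitz, and $\mu\ge2c\tau\ge2c$ by \eqref{eq:stepsize}. Therefore
\[
\big(\tfrac1{2c}-\tfrac1{2\mu}\big)\|\Delta\y\|^2
\ge\tfrac{\mu^2}{4c}\|\uu(k)\|^2\ge c\tau^2\|\uu(k)\|^2,
\]
which proves \eqref{eq:D}.

\emph{Proof of the tracking inequality \eqref{eq:T}.}
On $\Y$, each mixing matrix has norm at most $1$, and a product of $B$
consecutive ones has norm at most $\delta$. Apply \eqref{eq:zperp} $B$ times, or
until $\z^\perp(0)=\mathbf{0}$ is reached. Reading terms with a negative index
as zero, we obtain for all $k\ge0$
\[
\|\z^\perp(k)\|\le\delta\|\z^\perp(k-B)\|+\sum_{j=1}^B\|\uu(k-j)\|.
\]
Since $\delta+B/\tau=1$, the right-hand side is a convex combination of
$\|\z^\perp(k-B)\|$ and the $B$ numbers $\tau\|\uu(k-j)\|$. By convexity of the
square,
\[
\|\z^\perp(k)\|^2\le\delta\|\z^\perp(k-B)\|^2+\tau\sum_{j=1}^B\|\uu(k-j)\|^2.
\]
Multiply by $q^{B-k}$, which is at most $q^{-(k-j)}$ for $j\le B$, and sum over
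$k=0,\dots,K$. This yields $q^BZ\le\delta Z+\tau BU$. Bernoulli's inequality and
$c/L\le1/(2\tau)$ give
\[
q^B-\delta\ge1-\delta-\frac{B}{2\tau}=\frac{B}{2\tau},
\]
which proves \eqref{eq:T}.

\emph{Proof of \eqref{eq:main}.}
Multiply \eqref{eq:D} by $q^{-k}$ and sum over $k=1,\dots,K$. The values of $h$
telescope, leaving
\[
q^{-K}h(\y(K))\le h(\y(0))+c\tau^2\|\uu(0)\|^2+\tfrac c2(Z-2\tau^2U),
\]
and the last term is nonpositive by \eqref{eq:T}. Let
$R\triangleq\|\y(0)-\y^\star\|$. Smoothness gives $h(\y(0))\le R^2/(2\mu)$ and
$\|\uu(0)\|=\|\nabla h(\y(0))\|\le R/\mu$. Using strong convexity and
$c\tau\le\mu/2$, we conclude that
\[
\frac1{2L}\|\y(K)-\y^\star\|^2\le h(\y(K))\le q^K\,\frac{1+\tau}{2\mu}R^2.
\]
This is \eqref{eq:main}, and Theorem~\ref{thm:main} is proved.
\hfill$\blacksquare$

\section{Examples}
\label{sec:examples}

In this section we test the statement of the theorem on two agents. The proof
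above does not depend on these examples. Let $n=2$, $p=1$ and $f_i(x)=x^2/2$, so
that $\mu=L=1$ and $\x^\star=\y^\star=\mathbf{0}$. Let
$\W(k)=\bPi+w(k)(\mathbf{I}_2-\bPi)$, where the scalars $w(k)$ have period $B$,
and let $\y(0)=(1,-1)^T$. All iterates are multiples of $\y(0)$. Denote the
coefficients of $\y(k)$ and $\x(k)-\z(k)$ by $y(k)$ and $d(k)$. Then
$(y(0),d(1))=(1,0)$, and for $k\ge1$ the iteration \eqref{eq:panda} becomes
\[
\begin{pmatrix}y(k)\\ d(k+1)\end{pmatrix}
=\begin{pmatrix}1&-c\\ 1-w(k)&w(k)\end{pmatrix}
\begin{pmatrix}y(k-1)\\ d(k)\end{pmatrix}.
\]
Let $\M$ be the transition matrix of the steps $k=1,\dots,B$. In each case below
its lower left entry is nonzero, so the initial vector and its image under $\M$
span $\mathbb{R}^2$. If $y(k)=\mathcal{O}(\lambda^k)$, the same holds for
$d(k)=(y(k-1)-y(k))/c$. Then $\|\M^m\|=\mathcal{O}(\lambda^{Bm})$, and so
\begin{equation}
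\label{eq:trace}
|\operatorname{tr}\M|\le2\lambda^B.
\end{equation}

\emph{(E1) The printed threshold.}
Take $B=1$ and $w(k)=\delta=3/\sqrt{65}$. The expression for $\alpha$ printed in
\cite{panda} is then zero, so for the admissible step-size $c=0.01$ it would
assert the rate $\lambda_2=\delta+0.2<0.58$. However,
$\operatorname{tr}\M=1+\delta$, and \eqref{eq:trace} forces $\lambda>0.68$.

\emph{(E2) Dependence on $B$.}
Take $B\ge2$, $w(1)=0$ and $w(2)=\dots=w(B)=1$. Then $\delta=0$ and
$\operatorname{tr}\M=1-(B-1)c$. By \eqref{eq:trace} with $\lambda=1$, the
iterates are unbounded for $c>3/(B-1)$. The order $1/B$ in \eqref{eq:stepsize}
is therefore best possible. The arXiv version of \cite{journal} states a range
that does not involve $B$, namely $c<\mu\sqrt\kappa(1-\delta)^2/2$ in our
notation. For $B=1$ this range lies within \eqref{eq:stepsize}. It cannot hold
for all $B$, as the choice $B=10$, $c=0.4$ shows.

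\emph{(E3) Negative weights.}
Given any $c>0$, take $B=2$, $w(1)=0$ and $w(2)>2+1/c$. All row and column sums
equal one and $\delta=0$, but $\W(2)$ has negative entries. Since
$\operatorname{tr}\M=1+c(w(2)-2)>2$, the iterates are unbounded.

\section{Conclusions and Further Work}
\label{sec:conclusions}

The linear convergence of PANDA follows from one cancellation: the negative term
in the descent inequality for the dual objective absorbs the accumulated
tracking error. This gives the rate $\sqrt{1-c/L}$ for every step-size up to
$\mu(1-\delta)/(2B)$, and with it the theorem of \cite{panda}. We have not
treated the accelerated variant that is tested numerically there. It would be
interesting to know whether a similar cancellation applies to it.

\end{document}
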